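\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pmdmean}{\textsc{PMD-mean}}
\newcommand{\pmdpart}{\textsc{PMD-part}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Mean-Baseline Policy Mirror Descent Solves Verifiable Agentic Tasks and Obeys a Square-Root Law for General Rewards}
\author{Claude}
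\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\pmdmean, the policy optimization method of Kimi K1.5/K2, regresses the log-probability ratio of a whole trajectory on its reward minus the mean reward. Its theory assumes that the policy controls the entire trajectory. An agent that receives random observations does not, and the link between the regression and mirror descent then breaks.

We determine what the population regression does in arbitrary stochastic environments, provided the agent has many possible final responses. The squared loss then acts as a one-sided loss, and iterating it with a baseline $b$ maximizes $\E(r-b)_+$. For binary verifiable rewards, \pmdmean\ reaches an $\varepsilon$-optimal policy in $O\big((K+1)(1/\varepsilon+\tau/\varepsilon^2)\big)$ steps, where $K$ is the KL divergence from an optimal policy to the initial one and $\tau>0$ is any regularization parameter. This rate is tight and does not involve the horizon.

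For general rewards in $[0,1]$ with optimal value $J^\star$, the value guaranteed by the best iterate of \pmdmean\ is exactly $1-\sqrt{1-J^\star}$, for every $\tau$. With the exact log-partition function as baseline, all iterates can have value near $0$ while $J^\star$ is near $1$. A small change to the loss restores optimality for all rewards.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning (RL) for large language models (LLMs) increasingly targets agents that call tools and talk to users. Their rollouts are slow, so each batch is reused for many updates. This favors objectives that need neither importance weights nor a critic.

One such objective comes from policy mirror descent (PMD, \citealt{geist2019}). In a bandit, the log-ratio between the KL-regularized update and the current policy is proportional to the reward minus a log-partition term, and it can be fitted by least squares. The Kimi models replace that term with the mean reward \citep{kimi15,kimi2}. \citet{xu2026} call the two variants \pmdpart\ and \pmdmean. They prove that \pmdmean\ is itself an exact mirror descent step, with a mixed KL--$\chi^2$ regularizer.

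Their analysis treats the response as a single action, although Kimi K2 is trained on agentic tasks. Once tool outputs are random, part of the reward is luck, and the regression asks the policy's log-ratios to explain that part too. In general no policy attains the Boltzmann target or its KL--$\chi^2$ counterpart. Existing remedies change the algorithm, by resetting the environment to intermediate states \citep{gao2025} or by adding token-level corrections \citep{zhang2026}. They leave the behavior of the original method open:

\begin{center}
\emph{Which policy does \pmdmean\ learn when the environment is random, and how good is it?}
\end{center}

\textbf{Our results.} The answer rests on a feature of LLMs that is usually an obstacle, the number of possible responses. In its last turn, a policy can lower the probability of all its likely responses by moving mass to one that is almost never sampled. This costs almost nothing in the loss. An unlucky trajectory can therefore reach its negative target in the last turn, without penalizing the earlier actions.

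We show that the regression is consequently close to a convex projection. The projection has the Lambert-$W$ form of \citet{xu2026}, with their scalar multiplier replaced by a nonnegative random one whose mean is the same under every policy. This invariance takes over the role of the mirror descent identity and yields sharp global guarantees.

\textbf{Contributions.} The paper establishes four results.

$\bullet$ \textbf{The implicit objective.} Regression with a fixed baseline $b$ maximizes $\E(r-b)_+$ in every stochastic environment (Theorem~\ref{thm:fixed}).

$\bullet$ \textbf{Global convergence for verifiable rewards.} \pmdmean\ improves monotonically, up to the fitting error, and reaches an optimal policy at a tight horizon-free rate (Theorem~\ref{thm:binary}, Proposition~\ref{prop:rate}). For small $\tau$, it needs order $1/\varepsilon$ steps where \pmdpart\ needs order $1/\varepsilon^2$.

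$\bullet$ \textbf{A square-root law.} For general rewards, \pmdmean\ attains $1-\sqrt{1-J^\star}$ and no more in the worst case. \pmdpart\ has no positive guarantee that is uniform in $\tau$ (Theorem~\ref{thm:sqrt}, Proposition~\ref{prop:trap}). The advantage of the mean baseline thus persists with unlimited rollouts.

$\bullet$ \textbf{A repair.} Rounding the reward at random and making the loss one-sided gives global convergence for all bounded rewards and action spaces of any size (Corollary~\ref{cor:fix}).

\section{Preliminaries}
\label{sec:prelim}

We fix a prompt and model the task as a finite tree of histories. The environment draws an initial history. At a \emph{non-final} history $h$, the agent takes an action $a$ and the environment draws the next history from $P(\cdot\mid h,a)$. At a \emph{final} history, the agent gives its final response and the episode ends. Episodes may differ in length. We write $N$ for the smallest number of responses available at a final history.

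For a trajectory $y\in\cY$, let $P(y)>0$ be the product of its environment probabilities and $\pi(y)$ the product of its action probabilities under a policy $\pi$. Then $y$ has probability $P(y)\pi(y)$. We write $\E_\pi$ for the expectation under this law and $\E_t\coloneqq\E_{\pi_t}$. Divergences between policies refer to these laws. The mean reward of $y$ is $r(y)\in[0,1]$, and $J(\pi)\coloneqq\E_\pi[r]$. The reward is \emph{verifiable} if $r(y)\in\{0,1\}$ for all $y$, so that the transcript determines success. All iterates $\pi_t$ have full support. We use $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\textbf{Regression in log-policy space.}
At global step $t$, fix a baseline $b_t\in[0,1]$ and let
\begin{align*}
    s_\pi(y)\coloneqq\log\frac{\pi(y)}{\pi_t(y)},\qquad \Delta(y)\coloneqq r(y)-b_t .
\end{align*}
Given $\tau>0$, the next policy approximately minimizes $\cL_t(s_\pi)$, where
\begin{align}
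    \cL_t(u)\coloneqq\frac12\,\E_t\Big[\Big(u(y)-\frac{\Delta(y)}{\tau}\Big)^2\Big],\qquad u\in\mathbb{R}^{\cY}.
    \label{eq:loss}
\end{align}

\textbf{The two baselines.}
\pmdmean\ and \pmdpart\ use, respectively,
\begin{align*}
    b_t^{\mathrm{mean}}=J(\pi_t),\qquad b_t^{\mathrm{part}}=\tau\log\E_t\big[e^{r/\tau}\big]\ \ge\ J(\pi_t).
\end{align*}
Reward noise and leave-one-out estimation of $J(\pi_t)$ change the expected loss only by a constant. So \eqref{eq:loss} is the population loss of \pmdmean\ for every group size of at least two.

\section{Implicit Objective of \pmdmean}
\label{sec:implicit}

\subsection{Ideal Update under Random Observations}

The log-ratios of policies do not form a convex set, so we first relax the constraint. A \emph{scenario} $\sigma$ fixes all choices of the environment in advance: one initial history, and one successor for each non-final pair $(h,a)$. Let $\cY_\sigma$ be the set of trajectories consistent with $\sigma$. Every policy satisfies
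\begin{align}
    \sum_{y\in\cY_\sigma}\pi(y)=1\qquad\text{for all }\sigma.
    \label{eq:scenario}
\end{align}
There is thus one partition function per scenario, $Z_\sigma(u)\coloneqq\sum_{y\in\cY_\sigma}\pi_t(y)e^{u(y)}$. The set
\begin{align*}
    \cC_t\coloneqq\{u\in\mathbb{R}^{\cY}: Z_\sigma(u)\le1\text{ for all }\sigma\}
\end{align*}
is closed and convex, and it contains every $s_\pi$. We call $s_t^\star\coloneqq\argmin_{u\in\cC_t}\cL_t(u)$ the \emph{ideal update}.

\begin{theorem}[Ideal update]
\label{thm:ideal}
There are a function $M_t\colon\cY\to[0,\infty)$, depending on $y$ only through its final history, and a number $\Lambda_t\ge0$ such that
\begin{align}
    \xi_t\coloneqq\Delta-\tau s_t^\star=M_t\,e^{s_t^\star}\ \ge\ 0,
    \label{eq:kkt}
\end{align}
and
\begin{align}
    \E_t[\xi_t]=\Lambda_t=\E_\pi[M_t]\qquad\text{for every policy }\pi.
    \label{eq:invariance}
\end{align}
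In terms of the principal Lambert function, $s_t^\star=\frac{\Delta}{\tau}-W\big(\frac{M_t}{\tau}e^{\Delta/\tau}\big)$.
\end{theorem}

A deterministic environment has one scenario. Then $M_t$ is constant, and for \pmdmean\ we recover Theorem~3.1 of \citet{xu2026} with $\lambda=\tau\Lambda_t$. With random observations, $M_t$ can vanish on unlucky trajectories, whose targets are then fitted exactly.

\subsection{\pmdmean\ as Regression with a One-Sided Loss}

The relaxation lets probability mass disappear. When $N$ is large, a policy can imitate this. We state the result together with its analogue for the one-sided loss
\begin{align*}
    \cL_t^+(u)\coloneqq\frac12\,\E_t\Big[\Big(\frac{\Delta(y)}{\tau}-u(y)\Big)_+^2\Big].
\end{align*}

\begin{proposition}[Both losses fit the ideal update]
\label{prop:fit}
Let $\pi$ be a policy with full support, and let the infima below range over all such policies.

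(a) If $\cL_t(s_\pi)\le\inf_{\pi'}\cL_t(s_{\pi'})+\epsilon_{\mathrm{opt}}$, then
\begin{align}
    \E_t\big[(s_\pi-s_t^\star)^2\big]\le2\epsilon_{\mathrm{opt}}+\frac{(2+\log N+1/\tau)^2}{N}.
    \label{eq:fit}
\end{align}

(b) If $\cL_t^+(s_\pi)\le\inf_{\pi'}\cL^+_t(s_{\pi'})+\epsilon_{\mathrm{opt}}$, then $\E_t\big[(s_t^\star-s_\pi)_+^2\big]\le2\epsilon_{\mathrm{opt}}$, whatever $N$ is.
\end{proposition}

Nothing is assumed about $\pi_t$, because among $N$ responses one always has probability at most $1/N$. A final response of $1000$ tokens from a vocabulary of size $10^5$ gives $\log N>10^4$, so the last term of \eqref{eq:fit} is negligible for LLMs. The proofs for this section are in Appendix~\ref{app:implicit}.

\section{Implications on Global Convergence}
\label{sec:convergence}

\subsection{From One-Step Improvement to the Long-Run Objective}

We measure the quality of each regression by its distance to the ideal update.

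\begin{assumption}[$\delta$-accurate run]
\label{asm:acc}
At every step $t$, the realized log-ratio $s_t(y)\coloneqq\log\frac{\pi_{t+1}(y)}{\pi_t(y)}$ satisfies $\E_t[(s_t-s_t^\star)^2]\le\delta^2$.
\end{assumption}

By Proposition~\ref{prop:fit}(a), approximate minimizers of the original loss satisfy this with $\delta^2$ equal to the right side of \eqref{eq:fit}. The quantity that improves is the expected gain over the baseline,
\begin{align*}
    G_b(\pi)\coloneqq\E_\pi\big[(r-b)_+\big].
\end{align*}

\begin{lemma}[One-step improvement]
\label{lem:step}
Let $D_t\coloneqq\E_t[\Delta_+s_t^\star]$. Then $D_t\ge0$ and, under Assumption~\ref{asm:acc},
\begin{align*}
    G_{b_t}(\pi_{t+1})\ge G_{b_t}(\pi_t)+D_t-\delta,
    \qquad
    \Lambda_t\le G_{b_t}(\pi_t)+\sqrt{\tau D_t}.
\end{align*}
\end{lemma}

Thus either the gain increases or $\Lambda_t$ is not much larger than the current gain. In the second case, \eqref{eq:kkt} and \eqref{eq:invariance} force the update to raise the weighted log-probability of the trajectories of any better policy. This can happen only a bounded number of times.

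To make this precise, fix a number of steps $T$, a tolerance $\varepsilon\in(0,\frac12]$ and any comparator $\pi^\star$, which need not have full support. Define
\begin{align*}
    J^\star\coloneqq J(\pi^\star),\qquad
    K\coloneqq\KL(\pi^\star\,\|\,\pi_0),\qquad
    C\coloneqq1+\max_{t<T}\chi^2(\pi^\star\,\|\,\pi_t).
\end{align*}
Each theorem below specifies a constant $A$ and requires
\begin{align}
    \delta\le\frac{\varepsilon}{2T}\max\Big\{e^{-2A/\varepsilon},\ C^{-1/2}\Big\}.
    \label{eq:acc}
\end{align}
The first term needs no coverage assumption on the iterates. The second allows polynomially small errors when the iterates cover the comparator.

\begin{theorem}[Implicit objective]
\label{thm:fixed}
Let $b_t=b\in[0,1)$ for all $t$. Suppose Assumption~\ref{asm:acc} and \eqref{eq:acc} hold with $A=K+1+1/\varepsilon$. If $T\ge\frac{4A}{\varepsilon}\big(1+\frac{\tau}{1-b}\big)$, then
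\begin{align*}
    G_b(\pi_T)\ge G_b(\pi^\star)-2\varepsilon .
\end{align*}
\end{theorem}

So the baseline selects the objective. Since $(r-b)_+$ is convex in $r$, a positive baseline makes the agent seek risk. We now turn to the two algorithms, whose baselines move with the policy.

\subsection{Instantiation and Separation}

\subsubsection{Verifiable Rewards}

For verifiable rewards, $G_b=(1-b)J$, and every baseline $b<1$ ranks policies correctly.

\begin{theorem}[Global convergence]
\label{thm:binary}
Let the reward be verifiable. Set $\tau'=\tau$ for \pmdmean\ and $\tau'=1+\tau$ for \pmdpart. Under Assumption~\ref{asm:acc}, both algorithms satisfy $J(\pi_{t+1})\ge J(\pi_t)-\delta$ for all $t$. If also \eqref{eq:acc} holds with $A=K+3$ and
\begin{align*}
    T\ge\frac{4(K+3)}{\varepsilon}\Big(1+\frac{\tau'}{1-J^\star+\varepsilon}\Big),
\end{align*}
then $J(\pi_T)\ge J^\star-2\varepsilon$.
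\end{theorem}

The task enters the step count only through $K$ and $J^\star$. For exact minimizers of the original loss, \eqref{eq:acc} holds once $\log N$ exceeds an absolute constant times $(K+1)/\varepsilon+\log T+|\log\tau|$. At $J^\star=1$, both step counts are optimal up to constants.

\begin{proposition}[Matching lower bounds]
\label{prop:rate}
Let $K\ge1$, $\varepsilon\in(0,\frac14]$ and $\tau>0$. There is $\delta_0>0$ with the following property. For each of the two algorithms and each $N\ge2$, there are a verifiable task with at most two turns and policies $\pi_0,\pi^\star$ with $J^\star=1$ and $\KL(\pi^\star\,\|\,\pi_0)=K$, such that every $\delta_0$-accurate run has $J(\pi_t)<1-\varepsilon$ for all
\begin{align*}
    t\le\frac{K}{32\varepsilon}\Big(1+\frac{\tau}{\varepsilon}\Big)\quad\text{(\pmdmean)},
    \qquad
    t\le\frac{(1+\tau)K}{48\varepsilon^2}\quad\text{(\pmdpart)}.
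\end{align*}
\end{proposition}

In a bandit, the ideal \pmdpart\ update contracts faster than that of \pmdmean\ \citep{xu2026}. Random observations reverse this order in the worst case when $\tau$ is small.

\subsubsection{General Rewards}

With partial credit or a noisy grader, $J(\pi_t)$ need not be monotone, and the objective $G_{b_t}$ changes at every step. The guarantee can still be determined exactly.

\begin{theorem}[Square-root law]
\label{thm:sqrt}
Consider \pmdmean\ with any reward $r\in[0,1]$ and any $\tau>0$. Suppose Assumption~\ref{asm:acc} and \eqref{eq:acc} hold with $A=K+3$, and
\begin{align*}
    T\ge\frac{4(K+3)}{\varepsilon}\Big(1+\frac{\tau}{\sqrt{1-J^\star}+\varepsilon/2}\Big).
\end{align*}
Then
\begin{align*}
    \max_{t\le T}J(\pi_t)\ \ge\ 1-\sqrt{1-J^\star}-\varepsilon .
\end{align*}
\end{theorem}

In particular, \pmdmean\ always collects half of the optimal value, and all of it when $J^\star=1$, up to $\varepsilon$. The square root has a simple source. A policy with mean reward $b$ has $G_b\le b(1-b)$, while $G_b(\pi^\star)\ge J^\star-b$. Progress can stop only when $J^\star-b\le b(1-b)$, that is, when $(1-b)^2\le1-J^\star$.

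The law is attained on a \emph{lottery task} with parameters $0<p<v\le1$. The agent first chooses between a sure reward $v$ and a lottery that pays $1$ with probability $p$ and $0$ otherwise. It sees the outcome, and then gives one of $N$ final responses, which do not affect the reward. Let $x_t$ be the probability that $\pi_t$ chooses the lottery. The optimal value is $v$ and the worst value is $p$.

\begin{proposition}[Tightness and separation]
\label{prop:trap}
Let $0<p<v<1$ and $x_0,\varepsilon\in(0,1)$, and put $\underline{x}=\min\{x_0,1-\varepsilon\}$. Consider either

(a) \pmdmean, with $p>1-\sqrt{1-v}$ and any $\tau>0$, or

(b) \pmdpart, with $\tau\log\frac{1}{p\underline{x}}\le1-v$.

\noindent There is $\delta_0>0$, independent of $N$, such that every $\delta_0$-accurate run on the lottery task has $J(\pi_t)\le\max\{J(\pi_0),p+\varepsilon\}$ for all $t$, and $J(\pi_t)\le p+\varepsilon$ for all large $t$.
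\end{proposition}

Take $x_0=1-\varepsilon$ and let $p$ decrease to $1-\sqrt{1-v}$ in part (a). This shows that Theorem~\ref{thm:sqrt} is sharp for every $J^\star\in(0,1)$ and every $\tau$. For the separation, take $v=x_0=0.99$, $p=\varepsilon=0.01$ and $\tau=0.002$. With sufficiently accurate regressions, \pmdpart\ never exceeds the value $0.02$. From the same start, \pmdmean\ reaches at least $0.89$.

\begin{remark}[Binary feedback is not enough]
Replace the sure reward by a Bernoulli$(v)$ draw made after the final response. All observed rewards are now binary, but the population loss of \pmdmean\ changes only by a constant, so part (a) still applies. Theorem~\ref{thm:binary} therefore needs the transcript to determine success.
\end{remark}

\subsubsection{Removing the Bias}

Random rounding makes any reward binary without changing $J$. Proposition~\ref{prop:fit}(b) shows that a one-sided loss can then do the work of the last turn.

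\begin{corollary}[One-sided \pmdmean]
\label{cor:fix}
Consider any task with $r\in[0,1]$ and any $N\ge1$. Given $y$, draw $R\sim\mathrm{Bernoulli}(r(y))$. Let $\pi_{t+1}$ minimize
\begin{align*}
    \frac12\,\E_t\Big[\Big(\frac{R-J(\pi_t)}{\tau}-\log\frac{\pi(y)}{\pi_t(y)}\Big)_+^2\Big]
\end{align*}
over all policies up to error $\delta^2/2$. Then Theorem~\ref{thm:binary} holds for this run with $\tau'=\tau$, without verifiability or Assumption~\ref{asm:acc}.
\end{corollary}

The proofs for this section are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Related Work}
\label{sec:related}

\textbf{Log-ratio regression for LLMs.}
Squared losses on log-ratios include path consistency learning \citep{nachum2017}, REBEL \citep{gao2024}, the Kimi objective \citep{kimi15} and OAPL \citep{ritter2026}. The closest work to ours is \citet{xu2026}, who derive the Lambert-$W$ solution from the KKT conditions and give a one-step analysis. \citet{sakhi2026} relate this solution to pessimism. \citet{huang2026} prove global convergence of both Kimi-style variants for softmax linear policies, with sample and gradient complexities governed by the coverage of the base model. These analyses treat the response as a single action. Our results cover stochastic transitions, but do not replace their finite-sample bounds. For a score-centering method, \citet{bai2026} obtain horizon-independent round counts on deterministic token trees.

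\textbf{Stochastic transitions.}
It is well known that exponential tilting of trajectories is risk-seeking under random dynamics \citep{levine2018}. \citet{panaganti2027} note that terminal randomness leaves an irreducible residual in a trajectory-level squared loss, and they prove improvement for an ideal target. REFUEL \citep{gao2025} has an $O(H/\sqrt{T})$ guarantee for horizon $H$, using paired rollouts from shared intermediate states. \citet{song2026} and \citet{zhang2026} add token-level KL terms so that the regression fits token-level PMD, and the latter allows random tool outputs. To our knowledge, no global guarantee was known for the uncorrected loss under stochastic transitions.

\textbf{Ideas that we borrow.}
The inequality $e^s-1\ge s$ in Lemma~\ref{lem:step} is the one behind reward-weighted regression \citep{dayan1997,peters2007}. That method and its binary case, success conditioning, are known to converge \citep{strupl2022,brun2026}. They have no baseline and put no negative weight on failures. \citet{russo2026} discusses the reduction of bounded rewards to binary ones in that setting. Our potential is a weighted and truncated form of the usual KL potential \citep{csiszar1984,agarwal2021}. The movement of mass to unsampled responses is known as likelihood displacement \citep{razin2025}, and is usually regarded as harmful. \citet{leroux2025} taper the gradient on failures for stability, which is close in spirit to Corollary~\ref{cor:fix}.

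\section{Conclusion}
\label{sec:conclusion}

Under random observations, trajectory-level regression with a large response space maximizes the expected gain over its baseline. This makes \pmdmean\ globally convergent on verifiable tasks, at a tight horizon-free rate. On general tasks, the mean baseline guarantees exactly $1-\sqrt{1-J^\star}$, whereas the log-partition function that it approximates can lose almost everything.

The analysis is theoretical and concerns near-minimizers of the population loss over all policies. It does not show that a few gradient steps on a neural network find such a policy. Without coverage of the comparator, it also requires a fitting error that is exponentially small in $K/\varepsilon$. One prediction can be tested directly: with partial credit, accurately fitted \pmdmean\ should favor all-or-nothing strategies over slightly better safe ones.

\newpage
\appendix

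\section{Missing Proofs in Section~\ref{sec:implicit}}
\label{app:implicit}

When the step is fixed, we drop the index $t$ from $s^\star,\xi,M,\Lambda,D$ and $b$.

\subsection{Proof of Theorem~\ref{thm:ideal}}

\begin{proof}
The function $\cL_t$ is strongly convex, because every trajectory has positive probability. The finitely many constraints $Z_\sigma\le1$ are smooth and convex, and $u\equiv-1$ satisfies them strictly. So the minimizer exists, is unique, and satisfies the KKT conditions. Applied to $\tau\cL_t$, these give multipliers $\nu_\sigma\ge0$ with
\begin{align*}
    P(y)\pi_t(y)\big(\Delta(y)-\tau s^\star(y)\big)=\sum_{\sigma:\,y\in\cY_\sigma}\nu_\sigma\,\pi_t(y)e^{s^\star(y)},
    \qquad
    \nu_\sigma Z_\sigma(s^\star)=\nu_\sigma .
\end{align*}
Define $M(y)\coloneqq P(y)^{-1}\sum_{\sigma:\,y\in\cY_\sigma}\nu_\sigma$ and $\Lambda\coloneqq\sum_\sigma\nu_\sigma$. Then \eqref{eq:kkt} holds, and $M(y)$ does not depend on the final response. By \eqref{eq:scenario} and complementary slackness,
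\begin{align*}
    \E_\pi[M]=\sum_\sigma\nu_\sigma\sum_{y\in\cY_\sigma}\pi(y)=\Lambda,
    \qquad
    \E_t[\xi]=\sum_\sigma\nu_\sigma Z_\sigma(s^\star)=\Lambda .
\end{align*}
Finally, \eqref{eq:kkt} reads $\frac{\xi}{\tau}e^{\xi/\tau}=\frac{M}{\tau}e^{\Delta/\tau}$, which is the Lambert-$W$ form.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}
\label{app:fit}

\begin{proof}
\textbf{A policy that dominates the ideal update.}
Define $V$ backward along the tree. At a final history, let
\begin{align*}
    V(h)\coloneqq\log\sum_a\pi_t(a\mid h)e^{s^\star(h,a)}.
\end{align*}
At a non-final history, let $Q(h,a)$ be the largest value of $V$ among the successors of $(h,a)$, and let $V(h)\coloneqq\log\sum_a\pi_t(a\mid h)e^{Q(h,a)}$. For an initial history $h$, we have $e^{V(h)}=Z_\sigma(s^\star)$, where $\sigma$ starts at $h$ and always picks a maximizing successor. Hence $V(h)\le0$ there.

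At non-final histories, set $\bar\pi(a\mid h)\coloneqq\pi_t(a\mid h)e^{Q(h,a)-V(h)}$. Let $z(h)$ be the sum of $\log(\bar\pi/\pi_t)$ over the actions that lead to $h$. Then $z\ge V$ everywhere. Indeed, $z=0$ at initial histories, and a successor $h'$ of $(h,a)$ has
\begin{align*}
    z(h')=z(h)+Q(h,a)-V(h)\ge Q(h,a)\ge V(h').
\end{align*}
At a final history $h$, give each response $a$ the mass $\pi_t(a\mid h)e^{s^\star(h,a)-z(h)}$. These masses sum to $e^{V(h)-z(h)}\le1$. Add the remainder to a response $a_h$ that is least likely under $\pi_t$, and write $\alpha_h\coloneqq\pi_t(a_h\mid h)\le1/N$.

The resulting policy $\bar\pi$ has full support and satisfies $s_{\bar\pi}\ge s^\star$. Equality holds except possibly at the trajectories $(h,a_h)$, where $s_{\bar\pi}\le z(h)+\log(1/\alpha_h)$.

\textbf{Part (a).}
We have $s^\star\le\Delta/\tau$ by \eqref{eq:kkt}. Raising $s^\star$ to $s_{\bar\pi}$ therefore increases the squared error by at most $(s_{\bar\pi}-\Delta/\tau)_+^2$. Since $\Delta\ge-1$,
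\begin{align*}
    2\big(\cL_t(s_{\bar\pi})-\cL_t(s^\star)\big)
    \le\E_t\Big[\alpha_h\Big(z(h)_++\log\frac1{\alpha_h}+\frac1\tau\Big)^2\Big],
\end{align*}
where $h$ is the random final history. We have $\E_t[e^{z(h)}]=1$ and $z_+^2\le e^z$, so $\E_t[z(h)_+^2]\le1$. Also $\sqrt{x}\log(1/x)\le1$ on $(0,1]$. Applied to $x=N\alpha_h$, this gives $\sqrt{\alpha_h}\log(1/\alpha_h)\le(1+\log N)/\sqrt N$. By Minkowski's inequality, the right side above is at most $(2+\log N+1/\tau)^2/N$.

The point $s^\star$ is the projection of $\Delta/\tau$ onto the convex set $\cC_t$ in the norm $\E_t[u^2]^{1/2}$. Hence
\begin{align}
    \tfrac12\E_t\big[(u-s^\star)^2\big]\le\cL_t(u)-\cL_t(s^\star)\qquad\text{for all }u\in\cC_t .
    \label{eq:growth}
\end{align}
Taking $u=s_\pi$ and using $\cL_t(s_\pi)\le\cL_t(s_{\bar\pi})+\epsilon_{\mathrm{opt}}$ proves \eqref{eq:fit}.

\textbf{Part (b).}
Let $u\coloneqq\min\{s_\pi,\Delta/\tau\}$. Then $u\in\cC_t$, because $u\le s_\pi$. Since $s_{\bar\pi}\ge s^\star$,
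\begin{align*}
    \cL_t(u)=\cL_t^+(s_\pi)\le\cL_t^+(s_{\bar\pi})+\epsilon_{\mathrm{opt}}\le\cL_t(s^\star)+\epsilon_{\mathrm{opt}}.
\end{align*}
Now apply \eqref{eq:growth} and $(s^\star-s_\pi)_+\le|s^\star-u|$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:convergence}: Upper Bounds}
\label{app:upper}

This appendix uses Assumption~\ref{asm:acc} only through its one-sided consequence
\begin{align}
    \E_t\big[(s_t^\star-s_t)_+^2\big]\le\delta^2 .
    \label{eq:onesided}
\end{align}
Together with $s_t\le e^{s_t}-1$, it gives, for every $f\colon\cY\to[0,1]$,
\begin{align}
    \E_t[f s_t^\star]\le\E_t[fs_t]+\delta\le\E_{t+1}[f]-\E_t[f]+\delta .
    \label{eq:transfer}
\end{align}
Note also that \eqref{eq:acc} implies $T\delta\le\varepsilon/2$.

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Apply \eqref{eq:invariance} with $\pi=\pi_t$. Since $\xi\ge0$,
\begin{align*}
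    \E_t[\xi]=\E_t[M]=\E_t\big[\xi e^{-s^\star}\big]\ge\E_t\big[\xi(1-s^\star)\big].
\end{align*}
Hence
\begin{align}
    \E_t\big[\xi(\Delta-\xi)\big]=\tau\,\E_t[\xi s^\star]\ge0 .
    \label{eq:key}
\end{align}
Checking the cases $\Delta\ge0$ and $\Delta<0$ gives the identity
\begin{align*}
    \xi(\Delta-\xi)=\tau\Delta_+s^\star-(\xi-\Delta_+)^2-\Delta_-\xi .
\end{align*}
So \eqref{eq:key} is equivalent to
\begin{align}
    \E_t\big[(\xi-\Delta_+)^2\big]+\E_t[\Delta_-\xi]\le\tau D .
    \label{eq:energy}
\end{align}
This shows $D\ge0$. By Cauchy--Schwarz it also shows $\Lambda-G_b(\pi_t)=\E_t[\xi-\Delta_+]\le\sqrt{\tau D}$. The improvement bound is \eqref{eq:transfer} with $f=\Delta_+$.
\end{proof}

\subsection{A Potential Argument}

The three convergence theorems follow from one lemma, which says that $\Lambda_t$ cannot stay small for long.

\begin{lemma}[Number of steps with a small multiplier]
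\label{lem:potential}
Suppose \eqref{eq:onesided} and \eqref{eq:acc} hold. Let $\beta\in[0,1)$ and $\gamma>0$. Suppose that for all $t<T$ we have $b_t\le\beta$, $\gamma_t\coloneqq\frac{1-b_t}{1-b_t+\tau}\ge\gamma$, and
\begin{align}
    \Lambda_t\le(1-b_t)\Big(\frac{G_\beta(\pi^\star)}{1-\beta}-\frac\varepsilon2\Big)+(1-b_t+\tau)\kappa_t ,
    \label{eq:small}
\end{align}
where the real numbers $\kappa_t$ satisfy $\sum_{k<t}\kappa_k\le A-K-1$ for all $0\le t\le T$. Then $T<4A/(\gamma\varepsilon)$.
\end{lemma}

\begin{proof}
Define two weights that do not depend on $t$:
\begin{align*}
    \omega\coloneqq\frac{(r-\beta)_+}{1-\beta},
    \qquad
    w\coloneqq\frac{r-\beta+\tau}{1-\beta+\tau}\,\mathbf 1\{r>\beta\}.
\end{align*}
They satisfy $0\le\omega\le w\le1$ and $\E_{\pi^\star}[\omega]=G_\beta(\pi^\star)/(1-\beta)$.

\textbf{A pointwise bound.} We claim that
\begin{align}
    w\,s_t^\star\ge\gamma_t\,\omega-\frac{M_t}{1-b_t+\tau}.
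    \label{eq:pointwise}
\end{align}
If $r\le\beta$, this is just $M\ge0$. If $r>\beta$, then $\Delta>0$. From $e^{-s}\ge1-s$ and $se^{-s}\le s$ we get
\begin{align*}
    M=(\Delta-\tau s^\star)e^{-s^\star}\ge\Delta-(\Delta+\tau)s^\star .
\end{align*}
With $\phi(x)\coloneqq x/(x+\tau)$, this rearranges to
\begin{align*}
    w\,s^\star\ge w\,\phi(r-b)-\frac{w}{r-b+\tau}\,M .
\end{align*}
Since $b\le\beta$, the ratio $(r-\beta+\tau)/(r-b+\tau)$ is nondecreasing in $r$. Comparing with $r=1$ gives $w/(r-b+\tau)\le1/(1-b+\tau)$. Since $\log\phi$ is concave, $\phi(r-b)/\phi(r-\beta)$ is nonincreasing in $r$. Therefore
\begin{align*}
    w\,\phi(r-b)=\omega\,\phi(1-\beta)\,\frac{\phi(r-b)}{\phi(r-\beta)}\ge\omega\,\phi(1-b)=\gamma_t\,\omega ,
\end{align*}
and \eqref{eq:pointwise} follows.

\textbf{The potential.} On the support of $\pi^\star$, let $\ell_t(y)\coloneqq\log\frac{\pi_t(y)}{\pi^\star(y)}$. Put $\Gamma\coloneqq4A/\varepsilon$ and
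\begin{align*}
    \Phi_t\coloneqq\E_{\pi^\star}\big[w\max\{\ell_t,-\Gamma\}\big],
    \qquad
    S_t\coloneqq\{\ell_t\ge-\Gamma\},
    \qquad
    \mu_t\coloneqq\E_{\pi^\star}\big[w\mathbf 1_{S_t^c}\big].
\end{align*}
From $\log x\le x/e$ we get $\E_{\pi^\star}[(\ell_t)_+]\le1/e$. Since $\E_{\pi^\star}[\ell_0]=-K$, it follows that
\begin{align}
    \Phi_0\ge-K-1/e,\qquad\Phi_t\le1/e-\Gamma\mu_t .
    \label{eq:range}
\end{align}
In step $t$, the quantity $\max\{\ell_t,-\Gamma\}$ increases by at least $s_t$ on $S_t$ and by at least $0$ elsewhere. By Cauchy--Schwarz under $\E_t$, \eqref{eq:onesided} and \eqref{eq:acc},
\begin{align*}
    \E_{\pi^\star}\big[(s_t^\star-s_t)_+\mathbf 1_{S_t}\big]
    \le\delta\,\E_{\pi^\star}\big[e^{-\ell_t}\mathbf 1_{S_t}\big]^{1/2}
    \le\delta\min\{e^{\Gamma/2},\sqrt C\}\le\frac{\varepsilon}{2T}.
\end{align*}
Moreover, $\E_{\pi^\star}[M_t\mathbf 1_{S_t}]\le\Lambda_t$ by \eqref{eq:invariance}. So \eqref{eq:pointwise} and then \eqref{eq:small} give
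\begin{align}
    \Phi_{t+1}-\Phi_t
    &\ge\gamma_t\big(\E_{\pi^\star}[\omega]-\mu_t\big)-\frac{\Lambda_t}{1-b_t+\tau}-\frac{\varepsilon}{2T}\notag\\
    &\ge\gamma_t\Big(\frac\varepsilon2-\mu_t\Big)-\kappa_t-\frac{\varepsilon}{2T}.
    \label{eq:drift}
\end{align}

\textbf{Induction.} We show for $t=0,\dots,T$ that
\begin{align}
    \Phi_t\ge\Phi_0+\frac{t\gamma\varepsilon}{4}-\sum_{k<t}\kappa_k-\frac{t\varepsilon}{2T}.
    \label{eq:induct}
\end{align}
This is trivial for $t=0$. Suppose it holds at $t$. Using \eqref{eq:range}, $\varepsilon\le\frac12$ and $\frac2e+\frac14<1$, we obtain
\begin{align}
    \Gamma\mu_t+\frac{t\gamma\varepsilon}{4}\le K+\frac2e+(A-K-1)+\frac14<A .
    \label{eq:final}
\end{align}
Hence $\mu_t<\varepsilon/4$. If $t<T$, then \eqref{eq:drift} gives \eqref{eq:induct} at $t+1$. At $t=T$, inequality \eqref{eq:final} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

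\begin{proof}
Suppose that $G_b(\pi_t)\le G_b(\pi^\star)-\varepsilon$ for all $t\le T$. By Lemma~\ref{lem:step} and $\sqrt{\tau D_t}\le\frac\varepsilon2+\frac{\tau D_t}{2\varepsilon}$,
\begin{align*}
    \Lambda_t\le G_b(\pi^\star)-\frac\varepsilon2+\tau\kappa_t,\qquad\kappa_t\coloneqq\frac{D_t}{2\varepsilon}\ge0 .
\end{align*}
This implies \eqref{eq:small} with $\beta=b$. Lemma~\ref{lem:step} also gives $\sum_{k<t}D_k\le G_b(\pi_t)+t\delta\le1$, so $\sum_{k<t}\kappa_k\le1/\varepsilon$. Lemma~\ref{lem:potential} with $\gamma=\frac{1-b}{1-b+\tau}$ now contradicts the choice of $T$.

Hence $G_b(\pi_t)>G_b(\pi^\star)-\varepsilon$ for some $t\le T$. The remaining steps lose at most $T\delta\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
If $r\equiv1$ there is nothing to prove. Otherwise $J_t\le b_t<1$ for both algorithms, where $J_t\coloneqq J(\pi_t)$. Here $\Delta_+=(1-b_t)r$, so $d_t\coloneqq\E_t[rs_t^\star]=D_t/(1-b_t)\ge0$. By \eqref{eq:transfer},
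\begin{align}
    0\le d_t\le J_{t+1}-J_t+\delta ,
    \label{eq:mono}
\end{align}
which is the first claim.

Suppose that $J_t\le J^\star-\varepsilon$ for all $t\le T$. Fix $t<T$ and let $X\coloneqq\E_t[\xi\,\mathbf 1\{r=0\}]$. Splitting $\Lambda=\E_t[\xi]$ according to the reward gives
\begin{align*}
    \Lambda=(1-b)J_t-\tau d_t+X\le(1-b)J_t+X .
\end{align*}
Restricting the left side of \eqref{eq:energy} to $\{r=0\}$ and applying Jensen's inequality gives
\begin{align*}
    X(X+b)\le\tau(1-b)d_t .
\end{align*}
If $X>(1-b)(J^\star-J_t)/2$, then $b\ge(1-b)J_t$ implies $X+b\ge(1-b)J^\star/2$, and so $X\le2\tau d_t/J^\star$. In either case,
\begin{align*}
    \Lambda_t\le(1-b_t)\frac{J^\star+J_t}{2}+\tau\kappa_t
    \le(1-b_t)\Big(J^\star-\frac\varepsilon2\Big)+\tau\kappa_t,
    \qquad\kappa_t\coloneqq\frac{2d_t}{J^\star}\ge0 .
\end{align*}
Take $\beta=\max_{t<T}b_t$. Then $G_\beta(\pi^\star)/(1-\beta)=J^\star$, so \eqref{eq:small} holds. By \eqref{eq:mono}, $\sum_{k<t}\kappa_k\le2(J_t+t\delta)/J^\star\le2$.

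It remains to bound $1/\gamma_t=1+\tau/(1-b_t)$. For \pmdmean, $1-b_t=1-J_t$. For \pmdpart,
\begin{align*}
    \frac{1-b_t}{\tau}=-\log\Big(1-(1-J_t)\big(1-e^{-1/\tau}\big)\Big)
    \ge(1-J_t)\big(1-e^{-1/\tau}\big)\ge\frac{1-J_t}{1+\tau}.
\end{align*}
In both cases $1/\gamma_t\le1+\tau'/(1-J^\star+\varepsilon)$, and Lemma~\ref{lem:potential} contradicts the choice of $T$. Hence $J_t>J^\star-\varepsilon$ for some $t\le T$. By \eqref{eq:mono}, $J_T\ge J^\star-2\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

The baseline may now oscillate, so the terms $D_t$ need not be summable. We replace Lemma~\ref{lem:step} by two bounds that use the identity $b=\E_t[r]$.

\begin{lemma}[Multiplier of the mean baseline]
\label{lem:mean}
Let $b=J(\pi_t)<1$. Then
\begin{align}
    \Lambda&\le(1-b)\max\{b,\tfrac12\},\label{eq:mean1}\\
    \Lambda&\le b(1-b)+\frac{(m-b)^2}{4m}+\frac{1-2m}{m}\,\tau\,\E_t[rs^\star]\qquad\text{for every }m>0.\label{eq:mean2}
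\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:key} and $\xi\ge0$,
\begin{align*}
    (1-b)\Lambda\le\E_t\big[\xi(1-b+\Delta)-\xi^2\big]\le\tfrac14\E_t\big[(1-2b+r)_+^2\big].
\end{align*}
The last integrand is convex in $r\in[0,1]$, and $\E_t[r]=b$. So the right side is at most $b(1-b)^2+\frac14(1-b)(1-2b)_+^2$. For $b\ge\frac12$ this gives $\Lambda\le b(1-b)$. For $b<\frac12$ it gives $\Lambda\le\frac14\le\frac{1-b}{2}$. This proves \eqref{eq:mean1}.

For \eqref{eq:mean2}, use $\tau s^\star=\Delta-\xi$, add \eqref{eq:key}, and maximize pointwise over $\xi$:
\begin{align*}
    m\Lambda-(1-2m)\tau\E_t[rs^\star]
    &\le\E_t\big[m\xi+\xi(\Delta-\xi)-(1-2m)r(\Delta-\xi)\big]\\
    &=\E_t\big[\xi\big(m-b+2(1-m)r\big)-\xi^2-(1-2m)r(r-b)\big]\\
    &\le\E_t\big[\tfrac14\big(m-b+2(1-m)r\big)^2-(1-2m)r(r-b)\big]\\
    &=\tfrac14(m-b)^2+m^2\,\E_t[r^2]+m(1-m)b-mb^2 .
\end{align*}
Since $\E_t[r^2]\le b$, the last line is at most $\frac14(m-b)^2+mb(1-b)$.
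\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $q\coloneqq\sqrt{1-J^\star}$. The claim is trivial if $1-q\le\varepsilon$. Otherwise set $\beta\coloneqq1-q-\varepsilon/2$, so that $\varepsilon/2<\beta<1$. Since $G_\beta(\pi^\star)\ge J^\star-\beta$,
\begin{align*}
    \frac{G_\beta(\pi^\star)}{1-\beta}-\beta
    \ge\frac{(1-\beta)^2-q^2}{1-\beta}
    =\frac\varepsilon2\cdot\frac{1-\beta+q}{1-\beta}\ge\frac\varepsilon2 .
\end{align*}
Suppose that $b_t=J(\pi_t)\le\beta$ for all $t\le T$. It suffices to find numbers $\kappa_t$, with partial sums at most $2$, such that
\begin{align}
    \Lambda_t\le(1-b_t)\beta+(1-b_t+\tau)\kappa_t .
    \label{eq:goal}
\end{align}
Indeed, \eqref{eq:small} then holds, and Lemma~\ref{lem:potential} with $\gamma=\frac{1-\beta}{1-\beta+\tau}$ contradicts the choice of $T$.

\textbf{Case $\beta\ge\frac12$.} By \eqref{eq:mean1}, we may take $\kappa_t=0$.

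\textbf{Case $\beta<\frac12$.} We choose $m$ in \eqref{eq:mean2} so that the error terms telescope. Let
\begin{align*}
    \theta\coloneqq\frac{1-2\beta}{\beta(1-\beta+\tau)},
    \qquad
    \frac1{m_t}\coloneqq\frac1\beta+\theta(\beta-b_t),
    \qquad
    \kappa_t\coloneqq\tau\theta\,\E_t[rs_t^\star].
\end{align*}
Then $0<\theta\le1/\beta$, $\tau\theta\le1/\beta$, and $(1-2m_t)/m_t=\theta(1-b_t+\tau)$. Clearly $m_t\le\beta$. Also $m_t\ge b_t$, because
\begin{align*}
    \frac{b_t}{m_t}=\frac{b_t}{\beta}+\theta b_t(\beta-b_t)\le\frac{b_t}{\beta}+\frac{\beta-b_t}{\beta}=1 .
\end{align*}
It follows that
\begin{align*}
    \frac{(m_t-b_t)^2}{4m_t}\le\frac{\beta-b_t}{4}\le(1-b_t)(\beta-b_t).
\end{align*}
So \eqref{eq:mean2} with $m=m_t$ gives \eqref{eq:goal}. Finally, by \eqref{eq:transfer} with $f=r$,
\begin{align*}
    \sum_{k<t}\kappa_k\le\tau\theta\big(J(\pi_t)+t\delta\big)\le\frac{\beta+\varepsilon/2}{\beta}\le2 .
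\end{align*}
Both cases lead to a contradiction, so $J(\pi_t)>\beta$ for some $t\le T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fix}}

\begin{proof}
Extend the task as follows. After the last action, the environment reveals $R$, the agent takes a single forced action, and the reward is $R$. The extended task is verifiable. It has the same policies, log-ratios and values as the original, and the same $K$ and $C$. The loss in the corollary is $\cL_t^+$ for the extended task, with $b_t=J(\pi_t)$. Proposition~\ref{prop:fit}(b) gives \eqref{eq:onesided}, which is the only accuracy condition used in the proof of Theorem~\ref{thm:binary}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:convergence}: Lower Bounds}
\label{app:lower}

The thresholds $\delta_0$ below do not depend on $N$. By Proposition~\ref{prop:fit}(a), the lower bounds therefore apply to exact minimizers of the original loss for all large $N$.

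\subsection{The Lottery Task}

\begin{lemma}[One step on the lottery task]
\label{lem:lottery}
Consider a $\delta$-accurate step of \pmdmean\ or \pmdpart\ on the lottery task. There is $\bar x\in(0,1)$ such that $u_{\mathrm s}\coloneqq\log\frac{1-\bar x}{1-x_t}$ and $u_{\mathrm l}\coloneqq\log\frac{\bar x}{x_t}$ satisfy
\begin{align}
    \Lambda e^{u_{\mathrm s}}=(v-b-\tau u_{\mathrm s})_+,
    \qquad
    \Lambda e^{u_{\mathrm l}}\ge p\,(1-b-\tau u_{\mathrm l})_+ .
    \label{eq:lottery}
\end{align}
Moreover, $x_{t+1}\ge\bar x-\delta/\sqrt{px_t}$.
\end{lemma}

\begin{proof}
Take $\bar\pi$, $z$ and $V$ from Appendix~\ref{app:fit}, and let $\bar x$ be the probability that $\bar\pi$ chooses the lottery. By \eqref{eq:invariance},
\begin{align*}
    \E_t\big[Me^{s_{\bar\pi}}\big]=\E_{\bar\pi}[M]=\Lambda=\E_t\big[Me^{s^\star}\big].
\end{align*}
Since $s_{\bar\pi}\ge s^\star$, the two agree wherever $M>0$.

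There are three final histories: sure, win and lose. At each, $r$ and $M$ are constant across responses, and hence so is $s^\star$. If $M>0$, then $s_{\bar\pi}$ is constant there too. The last-turn ratio $\bar\pi/\pi_t$ is then $1$, so $s^\star=z$. If $M=0$, then $\Delta/\tau=s^\star=V\le z$. In both cases,
\begin{align}
    Me^z=(r-b-\tau z)_+ .
    \label{eq:leaf}
\end{align}
Applying \eqref{eq:invariance} to the two deterministic first actions gives
\begin{align*}
    \Lambda=M(\mathrm{sure})=pM(\mathrm{win})+(1-p)M(\mathrm{lose}).
\end{align*}
Together with \eqref{eq:leaf}, this proves \eqref{eq:lottery}.

Next we show $\Lambda>0$. Otherwise $M\equiv0$ and $\Delta/\tau=s^\star\in\cC_t$. But $Z_{\mathrm{win}}(\Delta/\tau)>Z_{\mathrm{lose}}(\Delta/\tau)$, and their average with weights $p$ and $1-p$ is $\E_t[e^{\Delta/\tau}]\ge1$ for both baselines. So $Z_{\mathrm{win}}(\Delta/\tau)>1$, a contradiction.

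By \eqref{eq:leaf}, $M(\mathrm{win})\ge M(\mathrm{lose})$. Hence $M(\mathrm{win})>0$, and $s^\star=u_{\mathrm l}$ after a win. The realized last-turn log-ratio has nonpositive mean under $\pi_t$, and a win has probability $px_t$. Therefore
\begin{align*}
    \log\frac{x_{t+1}}{x_t}\ge\E_t[s_t\mid\mathrm{win}]\ge u_{\mathrm l}-\frac{\delta}{\sqrt{px_t}} .
\end{align*}
The last claim follows from $e^{-a}\ge1-a$ and $\bar x\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
We use two tasks and the inequality $-\log(1-2\varepsilon)\le4\varepsilon$.

\textbf{A rare hard case.} The initial history is \emph{hard} with probability $2\varepsilon$ and \emph{easy} otherwise. Both are final. At the easy history, every response has reward $1$. At the hard history, only one response $y^\star$ does. Let $q_t$ be its conditional probability under $\pi_t$, with $q_0=e^{-K/(2\varepsilon)}$. The comparator plays $y^\star$ at the hard history and follows $\pi_0$ at the easy one, so its KL divergence is $K$. We have $J(\pi_t)=1-2\varepsilon(1-q_t)$, which is below $1-\varepsilon$ as long as $q_t<\frac12$.

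By \eqref{eq:kkt}, $s_t^\star(y^\star)\le(1-b_t)/\tau\le c$. Here $c=2\varepsilon/\tau$ for \pmdmean. For \pmdpart\ we may take $c=\min\{2\varepsilon/\tau,4\varepsilon\}$, because also $(1-b_t)/\tau\le-\log J(\pi_t)$. Accuracy gives
\begin{align*}
    |s_t(y^\star)-s_t^\star(y^\star)|\le\delta/\sqrt{2\varepsilon q_t}.
\end{align*}
To control this error we bound $q_t$ from below. By \eqref{eq:key} and Cauchy--Schwarz, $\E_t[\xi^2]\le\E_t[\Delta^2]\le1$. Hence $s_t^\star(y^\star)\ge-\xi(y^\star)/\tau\ge-1/(\tau\sqrt{2\varepsilon q_t})$. For $\delta\le1$ this yields
\begin{align*}
    q_{t+1}\ge q_t\exp\Big(-\frac{1+1/\tau}{\sqrt{2\varepsilon q_t}}\Big).
\end{align*}
The right side is increasing in $q_t$. So $q_t\ge\underline q$ for all $t\le K/(8\varepsilon c)$, where $\underline q>0$ depends only on $K,\varepsilon,\tau$. If also $\delta\le c\sqrt{2\varepsilon\underline q}$, then for these $t$,
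\begin{align*}
    \log q_t\le-\frac{K}{2\varepsilon}+2ct\le-\frac{K}{4\varepsilon}\le-1 .
\end{align*}
For \pmdpart, $K/(8\varepsilon c)=\max\{\frac{\tau}{16},\frac1{32}\}K/\varepsilon^2\ge(1+\tau)K/(48\varepsilon^2)$, as claimed. For \pmdmean, $K/(8\varepsilon c)=\tau K/(16\varepsilon^2)$.

\textbf{An almost sure lottery.} Take the lottery task with $v=1$, $p=1-2\varepsilon$ and $1-x_0=e^{-K}$. The comparator takes the sure reward and then follows $\pi_0$, so its KL divergence is $K$. We have $J(\pi_t)=1-2\varepsilon x_t$, which is below $1-\varepsilon$ as long as $x_t>\frac12$.

If $u_{\mathrm s}>0$ in Lemma~\ref{lem:lottery}, then $u_{\mathrm l}<0$, and \eqref{eq:lottery} gives $\Lambda\ge p(1-b)$ and $\Lambda e^{u_{\mathrm s}}\le1-b$. So $e^{u_{\mathrm s}}\le1/p$ in all cases. While $x_t\ge\frac12$, it follows that
\begin{align*}
    1-x_{t+1}\le e^{4\varepsilon}(1-x_t)+2\delta .
\end{align*}
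By induction, for $t\le K/(16\varepsilon)$ and $\delta$ small enough in terms of $K$ and $\varepsilon$,
\begin{align*}
    1-x_t\le e^{4\varepsilon t}\big(e^{-K}+2\delta t\big)\le e^{-3/4}+2\delta t\,e^{K/4}<\tfrac12 .
\end{align*}
For \pmdmean, choose whichever task gives the larger bound. That bound is at least the average of $K/(16\varepsilon)$ and $\tau K/(16\varepsilon^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trap}}

\begin{proof}
The baseline $b$ is a continuous function of $x=x_t\in[0,1]$. We first find $c\in(0,1]$ such that
\begin{align}
    p(1-b)-(v-b)_+\ge c\qquad\text{for all }x\in[\underline x,1].
    \label{eq:margin}
\end{align}
In case (a), $b\in[p,v]$. The left side equals $p-v+b(1-p)\ge(1-v)-(1-p)^2$, which is positive. In case (b), $b\ge1+\tau\log(p\underline x)\ge v$. The left side equals $p(1-b)$, which is positive and continuous on $[\underline x,1]$.

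Let $\zeta\coloneqq c/(5(1+\tau))$ and $x_t\ge\underline x$. If both $u_{\mathrm l}\le\zeta$ and $u_{\mathrm s}\ge-\zeta$, then \eqref{eq:lottery} gives
\begin{align*}
    p(1-b)-(1+\tau)\zeta\ \le\ \Lambda\ \le\ (v-b)_++3(1+\tau)\zeta ,
\end{align*}
which contradicts \eqref{eq:margin}. So $u_{\mathrm l}>\zeta$ or $u_{\mathrm s}<-\zeta$. In either case, Lemma~\ref{lem:lottery} yields
\begin{align*}
    x_{t+1}\ge x_t+(1-e^{-\zeta})\min\{x_t,1-x_t\}-\frac{\delta}{\sqrt{p\underline x}} .
\end{align*}
Put $\eta\coloneqq\frac12(1-e^{-\zeta})\min\{\underline x,\varepsilon/2\}$ and $\delta_0\coloneqq\eta\sqrt{p\underline x}$. If $\underline x\le x_t\le1-\varepsilon/2$, then $x_{t+1}\ge x_t+\eta$. If $x_t>1-\varepsilon/2$, then $x_{t+1}\ge x_t-\eta\ge1-\varepsilon$.

Hence $x_t\ge\underline x$ for all $t$, and $x_t\ge1-\varepsilon$ for all large $t$. Both claims now follow from $J(\pi_t)=p+(1-x_t)(v-p)$.
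\end{proof}

\end{document}
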